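# A note on a hidden maximum principle in source term representation for parabolic control problems with one purely time-dependent control

Claude

*Autonomous unpublished manuscript*

Source term representation replaces the control by $u=S^*v$ and thereby turns a simple bound $u\le u_b$ into a state constraint. We ask how much of the order structure of the bound survives. For the heat equation with one time-dependent control and an arbitrary shape function, we show that truncating $u$ never increases the minimal norm of its source. For the regularized problem with the control bound alone, we deduce a comparison principle. It holds for all time horizons if and only if the cost parameters satisfy $4\varepsilon\le\nu^2$. In this range the undamped active set method converges from every initial set, both for the penalized bound in function space and for the exact bound after implicit Euler discretization. For the unregularized problem with only the bound $u\le u_b$, the method converges globally for every $\nu>0$. It needs $O(\nu^{-1/2})$ steps per digit as $\nu\to0$, and this exponent is sharp.

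## 1 Introduction

This note examines what source term representation does to a control bound. Our starting point is the model problem of Neitzel [16],

$$\min\ J(y,u)=\tfrac12\|y-y_d\|^2_{L^2(Q)}+\tfrac\nu2\|u\|^2_{L^2(0,T)}\tag{1.1}$$

subject to

$$y_t-\Delta y=u(t)e(x)\ \text{ in }Q=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0,\tag{1.2}$$

and

$$y_a\le y\le y_b\ \text{ in }Q,\qquad u\le u_b\ \text{ in }(0,T).\tag{1.3}$$

Let $S$ denote the map $u\mapsto y$. Source term representation is due to Tröltzsch and Yousept [21, 22] and was extended to parabolic equations in [17]. One sets $u=S^*v$, adds $\frac\varepsilon2\|v\|^2_{L^2(Q)}$ to the objective, and relaxes the state constraints to $y_a\le\lambda v+y\le y_b$. The control bound then reads $S^*v\le u_b$. In [16] it is treated as a state constraint of the type studied in [15], with a measure as its multiplier.

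A control bound is simple because a control can be cut off without increasing its cost. This suggests the following question.

*If $u=S^*v$ and $c\ge0$, does $\min(u,c)$ have a source that is no larger than $v$?*

There is no evident reason for this, since $u$ is only a spatial average of an adjoint state and the weight $e$ may change sign. Nevertheless, the answer is yes for every $e\in L^2(\Omega)$ (Theorem 2.3). This has the following consequences.

- The regularized problem with the control bound alone satisfies a comparison principle for $S^*y$ on all horizons if and only if $4\varepsilon\le\nu^2$ (Theorem 3.2).
- In this range, the undamped active set method for the bound converges from every initial set. This holds in function space for every Moreau–Yosida parameter, and for the exact bound after discretization with constant time steps (Theorems 3.3 and 3.5).
- For (1.1)–(1.2) with only the bound $u\le u_b$, the method converges globally for every $\nu>0$, with explicit linear and superlinear rates (Theorem 4.1). The resulting exponent in the iteration count $O(\nu^{-1/2})$ is sharp (Proposition 4.2).

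The mixed constraints are not part of the maximum principle. If also $\lambda^2\le\varepsilon$, they can be handled by an outer multiplier iteration (Proposition 3.6). Section 5 shows that the truncation property for all $e$ and $T$ forces the generator to be self-adjoint, and that the method can cycle for three controls.

Global convergence of the undamped method for control bounds is known when $\nu$ is large relative to $\|S\|^2$, see [2, 8, 11] and the recent account in [23]. For small $\nu$, the available results add a globalization such as a line search [9, 23]. The method also converges globally for M-matrices [4, 8], but the off-diagonal entries of $\nu+S^*S$ have the wrong sign. To our knowledge, it has not been observed that the restriction on $\nu$ disappears for one time-dependent control.

Several of our tools are classical. Theorem 2.3 says that the minimal source norm is a Dirichlet form [7]. Behind this lies the fact that positive mixtures of Markovian resolvents are again potential operators [10, 20], which applies because of formula (2.6) below. We give a direct proof that constructs the new source. Related kernels occur in optimal trade execution [1]. The factorization in Section 3.2 is an operator version of Mangasarian's hidden Z-matrices [13], and it makes the active set method an instance of policy iteration [3]. The square root in Theorem 4.1 comes from an argument modelled on Nemirovski's analysis of subspace methods [18]. Nested active sets for M-matrices are also used in [14], where acceleration comes from the inner solver.

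## 2 Assumptions and the cost of a source

### 2.1 Preliminaries

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^n$ is a bounded domain, $H=L^2(\Omega)$, and $A$ is the negative Dirichlet Laplacian. Further, $e\in H\setminus\{0\}$, $y_d\in L^2(Q)$, $T,\nu>0$, and $I=(0,T)$.*

This assumption is in force in Sections 2–4. There we only use that $A$ is self-adjoint and positive definite with compact inverse. Inner products and norms carry no subscript in $H$, the subscript $I$ in $L^2(I)$, and the subscript $Q$ in $L^2(Q)$.

The adjoint of $S\colon L^2(I)\to L^2(Q)$ is given by

$$S^*v=(z(\cdot),e),\qquad -z'+Az=v,\quad z(T)=0.\tag{2.1}$$

We set

$$G=S^*S,\qquad \mathcal R=S^*L^2(Q),\qquad \sigma=\|A^{-1}e\|^2,\qquad \psi=\sigma^{-1}A^{-2}e,$$

so that $(\psi,e)=1$. Each $u\in\mathcal R$ has a unique source $v_u$ of minimal norm, namely the one in $(\ker S^*)^\perp$. Define

$$\mathcal E(u,w)=(v_u,v_w)_Q,\qquad \mathcal E(u)=\mathcal E(u,u)=\min\{\|v\|_Q^2: S^*v=u\}.$$

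Since $v_{Gg}=Sg$, we have

$$\mathcal E(Gg,w)=(g,w)_I\qquad\forall g\in L^2(I),\ w\in\mathcal R.\tag{2.2}$$

**Lemma 2.2.** *We have $\mathcal R=\{u\in H^1(I):u(T)=0\}$, and $\mathcal E^{1/2}$ is equivalent to the $H^1$-norm on $\mathcal R$.*

*Proof.* Maximal regularity for (2.1) gives $\|S^*v\|_{H^1(I)}\le C\|v\|_Q$. Conversely, if $u\in H^1(I)$ and $u(T)=0$, then $z=u\psi$ shows that $-u'\psi+uA\psi$ is a source of $u$. $\square$

### 2.2 Truncation of represented controls

**Theorem 2.3.** *Let $\theta\colon\mathbb R\to\mathbb R$ be Lipschitz with constant one and $\theta(0)=0$. Then every $u\in\mathcal R$ satisfies*

$$0\le\mathcal E(\theta(u))-\sigma^{-1}\|\theta(u)\|_I^2\le\mathcal E(u)-\sigma^{-1}\|u\|_I^2.\tag{2.3}$$

*In particular, $\mathcal E(\theta(u))\le\mathcal E(u)$.*

*Proof.* We first extend time backwards. Let $Z$ be the space of all $z\in H^1(-\infty,T;H)\cap L^2(-\infty,T;D(A))$ with $z(T)=0$. Since $2(z',Az)=\frac d{dt}\|A^{1/2}z\|^2$ integrates to zero,

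$$\int_{-\infty}^T\|-z'+Az\|^2\,dt=\int_{-\infty}^T\big(\|z'\|^2+\|Az\|^2\big)\,dt=:\Phi(z).$$

It follows that

$$\mathcal E(u)=\min\{\Phi(z):z\in Z,\ (z,e)=u\text{ on }I\}.\tag{2.4}$$

Indeed, for each admissible $z$ the restriction of $-z'+Az$ to $I$ is a source of $u$. Equality is attained by extending $v_u$ by zero and solving (2.1) on $(-\infty,T)$.

Next we choose coordinates adapted to $e$. The map $x\mapsto x-(x,e)\psi$ is a bounded projection of $H$ onto $e^\perp$ that preserves $D(A)$. Hence $D(A)\cap e^\perp$ is dense in $e^\perp$. The form $\|A\cdot\|^2$ on this domain is closed and positive definite, and the domain is compactly embedded in $e^\perp$. The form therefore has an orthonormal eigenbasis $(\xi_j)_{j\ge1}$ of $e^\perp$, with eigenvalues $s_j>0$.

For $x\in H$ put $x_0=(x,e)$ and $x_j=(x,\xi_j)$, and let $c_j=(\psi,\xi_j)$. We have $\|A\psi\|^2=\sigma^{-1}$, and $(A\psi,A\zeta)=0$ for all $\zeta\in D(A)\cap e^\perp$. The decomposition $x=x_0\psi+(x-x_0\psi)$ thus gives

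$$\|Ax\|^2=\sigma^{-1}x_0^2+\sum_{j\ge1}s_j(x_j-c_jx_0)^2,$$

where the right-hand side is finite exactly for $x\in D(A)$. Consequently,

$$\Phi(z)=\int_{-\infty}^T\Big(\frac{|z_0'|^2}{\|e\|^2}+\frac{z_0^2}{\sigma}+\sum_{j\ge1}\big(|z_j'|^2+s_j(z_j-c_jz_0)^2\big)\Big)\,dt.\tag{2.5}$$

Together with (2.4), this shows $\mathcal E\ge\sigma^{-1}\|\cdot\|_I^2$.

Now let $z$ be the minimizer in (2.4), and define $\tilde z$ by

$$\tilde z_0=\theta(z_0),\qquad \tilde z_j=c_j\,\theta(z_j/c_j)\ \text{ if }c_j\ne0,\qquad \tilde z_j=0\ \text{ if }c_j=0.$$

Then $|\tilde z_j|\le|z_j|$ and $|\tilde z_j'|\le|z_j'|$ for $j\ge0$, and $|\tilde z_j-c_j\tilde z_0|\le|z_j-c_jz_0|$ for $j\ge1$. So $\tilde z\in Z$, we have $(\tilde z,e)=\theta(u)$ on $I$, and no term in (2.5) increases at any time. Leaving out the integral of the second term over $I$ on both sides gives (2.3). $\square$

For comparison with [10, 20], let $\ell_k$ be the eigenvalues of $A$ and $e_k$ the coefficients of $e$ in an orthonormal eigenbasis. The kernel of $G$ is

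$$\sum_ke_k^2\,\frac{\exp(-\ell_k|t-s|)-\exp(-\ell_k(2T-t-s))}{2\ell_k}.\tag{2.6}$$

This is a positive mixture of the Dirichlet Green functions of $\ell_k^2-\partial_t^2$ on $(-\infty,T)$.

**Corollary 2.4.** *We have $\|G\|\le\sigma$, and*

$$\mathcal E(u,(u-c)^+)\ge\sigma^{-1}(u,(u-c)^+)_I\ge0\qquad\forall u\in\mathcal R,\ c\ge0.\tag{2.7}$$

*For $a>0$ let $P_a=G(a+G)^{-1}$ and $\rho_a=\sigma/(a+\sigma)<1$. If $g\in L^2(I)$ and $g\le m$ for a constant $m\ge0$, then $P_ag\le\rho_am$. In particular, $P_a$ preserves order.*

*Proof.* The first claim follows from $\|S^*v\|_I^2\le\sigma\mathcal E(S^*v)\le\sigma\|v\|_Q^2$. For (2.7), apply (2.3) to $\theta(r)=r-s(r-c)^+$, divide by $s$, and let $s\downarrow0$.

The function $u=P_ag$ satisfies $au=G(g-u)$. By (2.2),

$$a\,\mathcal E(u,w)+(u,w)_I=(g,w)_I\qquad\forall w\in\mathcal R.\tag{2.8}$$

Take $w=(u-\rho_am)^+$. Then (2.7) gives $\rho_a^{-1}(u,w)_I\le(m,w)_I$, that is, $\|w\|_I^2\le0$. The case $m=0$ shows that $P_a$ preserves order. $\square$

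## 3 The regularized problem

### 3.1 Problem formulation

Let $\varepsilon,\lambda>0$ and $y_a,y_b\in L^2(Q)$ with $y_a\le y_b$. Let $u_b\in C([0,T])$ satisfy $u_b(T)>0$; by Lemma 2.2, this is exactly the Slater condition for the bound alone. With $W=\lambda+SS^*$, the regularized problem of [16] is

$$\min\ J_\varepsilon(v):=J(SS^*v,S^*v)+\tfrac\varepsilon2\|v\|_Q^2\quad\text{s.t.}\quad y_a\le Wv\le y_b,\quad S^*v\le u_b.\tag{P$_\lambda$}$$

To isolate the control bound, define $\mathcal H\colon\mathcal R\to\mathcal R^*$ by

$$\langle\mathcal Hu,w\rangle=\varepsilon\,\mathcal E(u,w)+((\nu+G)u,w)_I,$$

and consider, for $f\in L^2(I)$,

$$\min\ \tfrac12\langle\mathcal Hu,u\rangle-(f,u)_I\quad\text{s.t.}\quad u\in\mathcal R,\quad u\le u_b.\tag{B}$$

For $f=S^*y_d$, this is (P$_\lambda$) without the mixed constraints, written in terms of $u=S^*v$.

Problem (B) also covers the minimization of the Lagrangian $J_\varepsilon(v)+(\mu,Wv)_Q$ subject to $S^*v\le u_b$, for any $\mu\in L^2(Q)$. To see this, use $v+\lambda\mu/\varepsilon$ as the new source and put $d=\frac\lambda\varepsilon S^*\mu$. One obtains (B) with the bound $u_b+d$ and with $f=S^*(y_d-\mu)+(\nu+G)d$.

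By the Slater condition, the unique solution $\bar u$ of (B) satisfies

$$\mathcal H\bar u+\bar\eta=f\tag{3.1}$$

with a nonnegative measure $\bar\eta$ supported in $\{\bar u=u_b\}$.

### 3.2 The maximum principle and its sharp range

If $4\varepsilon\le\nu^2$, there are $a\ge b>0$ with $a+b=\nu$ and $ab=\varepsilon$. Formally, $\mathcal H=(1+bG^{-1})(a+G)$. The quantity that obeys a maximum principle turns out to be $(a+G)u=au+S^*y$.

**Theorem 3.1.** *Let $0<4\varepsilon\le\nu^2$ and $u\in\mathcal R$. Suppose that $\langle\mathcal Hu,w\rangle\le0$ for every nonnegative $w\in\mathcal R$ that vanishes on $\{u\le0\}$. Then $(a+G)u\le0$ and $Gu\le0$.*

*Proof.* Put $\phi=(a+G)u\in\mathcal R$. By (2.2),

$$\langle\mathcal Hu,w\rangle=b\,\mathcal E(\phi,w)+(\phi,w)_I.$$

Moreover, $Gu=P_a\phi$ and $\phi=au+P_a\phi$. Let $m=\max\phi^+$. Corollary 2.4 gives $\phi\le\rho_am$ wherever $u\le0$. Thus $w=(\phi-\rho_am)^+$ is an admissible test function, and (2.7) yields

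$$0\ge\langle\mathcal Hu,w\rangle\ge(\phi,w)_I\ge\|w\|_I^2.$$

Hence $m\le\rho_am$, so $m=0$. Finally, $Gu=P_a\phi\le0$. $\square$

The parameter restriction cannot be weakened for any shape function.

**Theorem 3.2.** *Fix $e\in H\setminus\{0\}$ and $\nu,\varepsilon>0$. The following statements are equivalent.*

1. *$4\varepsilon\le\nu^2$.*
2. *For every $T$, the solutions of* (B) *for data $f_1\le f_2$ and $u_{b,1}\le u_{b,2}$ satisfy $G\bar u_1\le G\bar u_2$.*
3. *For every $T$ and every constant $c\ge0$, the following holds. If $y_d=Su_d$ with $u_d\in L^2(I)$ and $u_d\le c$, then the unconstrained minimizer of $J_\varepsilon$ satisfies $S^*v\le c$.*

*Proof.* Let $R(x)=x^2/(x^2+\nu x+\varepsilon)$. By (2.2), the equation $\mathcal Hu=f$ is equivalent to $(G^2+\nu G+\varepsilon)u=Gf$. Its solution therefore satisfies $Gu=R(G)f$. If $f=Gu_d$, then $u=R(G)u_d$.

Assume statement 1. Then $R(G)=P_aP_b$, and Corollary 2.4 gives statement 3. For $u=\bar u_1-\bar u_2$, equation (3.1) gives $\mathcal Hu\le\bar\eta_2$. On the support of $\bar\eta_2$ we have $u\le u_{b,1}-u_{b,2}\le0$. Theorem 3.1 now gives statement 2.

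Conversely, each of statements 2 and 3 implies that $R(G)$ preserves order for every $T$. In the first case take a large constant bound, and in the second take $c=0$.

We pass to the real line. Let $S_\infty\colon L^2(\mathbb R)\to L^2(\mathbb R;H)$ be the convolution with $\exp(-tA)e$, $t>0$, and let $\chi$ be the indicator of $(-T/2,T/2)$. After a shift and extension by zero, $G$ becomes $\chi S_\infty^*\chi S_\infty\chi$. As $T\to\infty$, this converges strongly to the Fourier multiplier with symbol

$$g(\omega)=\sum_k\frac{e_k^2}{\ell_k^2+\omega^2}.$$

All spectra lie in $[0,\sigma]$, where $R$ is continuous, and $R(0)=0$. By polynomial approximation, $R(G)$ converges strongly to the multiplier with symbol $h=R\circ g$. This multiplier therefore preserves order. Since $h$ is even, continuous and integrable, it is the Fourier transform of a continuous function $K\ge0$ with $\int K=h(0)>0$.

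Suppose that $4\varepsilon>\nu^2$. Then $R$ is holomorphic near $\mathbb R\cup\{\infty\}$. The function $g$ is meromorphic on $\mathbb C$ and maps the imaginary axis into $\mathbb R\cup\{\infty\}$. So $h$ is holomorphic near the imaginary axis and bounded on it.

We now use [12, Theorem 7.1.1]. It states that a characteristic function which is holomorphic near zero is represented by its Fourier integral in a horizontal strip, and that any purely imaginary boundary point of this strip is a singular point. In our case the strip is the whole plane, so

$$h(is)=\int_{\mathbb R}K(t)\cosh(st)\,dt\qquad\forall s\in\mathbb R.$$

The right-hand side is unbounded, which is a contradiction. $\square$

### 3.3 Global convergence of the active set method

Let $\gamma\in(0,\infty]$. Given a measurable set $\mathcal A_k\subset I$, the method computes $u_k$, $\eta_k$ and $r_k:=u_k-u_b$ from

$$\mathcal Hu_k+\eta_k=f,\qquad r_k=\gamma^{-1}\eta_k\ \text{ on }\mathcal A_k,\qquad \eta_k=0\ \text{ on }I\setminus\mathcal A_k,\tag{3.2}$$

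and then sets

$$\mathcal A_{k+1}=\{\eta_k+r_k>0\}.\tag{3.3}$$

For $\gamma=\infty$ this is the primal-dual active set method. For $\gamma<\infty$ we have $\mathcal A_{k+1}=\{r_k>0\}$, and it is the semismooth Newton method for the Moreau–Yosida equation

$$\mathcal Hu_\gamma+\gamma(u_\gamma-u_b)^+=f.\tag{3.4}$$

For finite $\gamma$, both (3.2) and (3.4) are uniquely solvable by strong monotonicity.

**Theorem 3.3.** *Let $0<4\varepsilon\le\nu^2$ and $0<\gamma<\infty$. For every measurable $\mathcal A_0$, the functions $(a+G)u_k$ decrease pointwise, and $u_k\to u_\gamma$ in $H^1(I)$.*

*Proof.* We have $\eta_k\le\gamma r_k^+=\gamma\chi_{\mathcal A_{k+1}}r_k$ and $\gamma(u_\gamma-u_b)^+\ge\gamma\chi_{\mathcal A_k}(u_\gamma-u_b)$. Hence

$$\mathcal H(u_{k+1}-u_k)\le-\gamma\chi_{\mathcal A_{k+1}}(u_{k+1}-u_k),\qquad \mathcal H(u_\gamma-u_k)\le-\gamma\chi_{\mathcal A_k}(u_\gamma-u_k).$$

Theorem 3.1 applies to both differences, so

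$$(a+G)u_\gamma\le(a+G)u_{k+1}\le(a+G)u_k.$$

Thus $(a+G)u_k$ converges in $L^2(I)$, and so does $u_k$. The residual of $u_{k+1}$ in (3.4) is $\gamma(r_{k+1}^+-\chi_{\mathcal A_{k+1}}r_{k+1})$. It is bounded pointwise by $\gamma|u_{k+1}-u_k|$ and therefore tends to zero in $L^2(I)$. Strong monotonicity and Lemma 2.2 finish the proof. $\square$

After discretization, no penalization is needed. Let $V_h\subset H_0^1(\Omega)$ be any finite-dimensional subspace with discrete negative Laplacian $A_h$. Let $e_h$ be the $L^2$-projection of $e$ onto $V_h$, and assume $e_h\neq0$. With $\tau=T/N$, define the discrete operator $S$ by

$$\tau^{-1}(y_n-y_{n-1})+A_hy_n=u_ne_h,\qquad n=1,\dots,N,\qquad y_0=0.$$

All functions are now piecewise constant in time. The objects $G$, $\mathcal E$ and $\mathcal H$ are formed from this $S$, and $\mathcal R=\mathbb R^N$. No discrete maximum principle in space is required.

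**Lemma 3.4.** *Theorem 2.3, Corollary 2.4 and Theorem 3.1 hold for this discretization, with $\sigma=\|A_h^{-1}e_h\|^2$.*

*Proof.* Put $d_n=(z_n-z_{n+1})/\tau$. The adjoint scheme is $d_n+A_hz_n=v_n$ with $z_{N+1}=0$. Extend it to all $n\le N$, with square summable sequences. Since

$$2\tau(d_n,A_hz_n)=(A_hz_n,z_n)-(A_hz_{n+1},z_{n+1})+\tau^2(A_hd_n,d_n),$$

summation gives

$$\sum_{n\le N}\tau\|d_n+A_hz_n\|^2=\sum_{n\le N}\tau\big(\|Md_n\|^2+\|A_hz_n\|^2\big),\qquad M=(1+\tau A_h)^{1/2}.$$

Replace $z$, $A$ and $e$ in the proof of Theorem 2.3 by $Mz$, $A_hM^{-1}$ and $M^{-1}e_h$, and replace derivatives by difference quotients. The proof then applies unchanged and gives the stated $\sigma$. The other two results follow from Theorem 2.3 and (2.2) as before. $\square$

**Theorem 3.5.** *Let $0<4\varepsilon\le\nu^2$ and $\gamma=\infty$. For the above discretization and every initial set, the iteration* (3.2)–(3.3) *reaches the solution of the discrete problem* (B) *in finitely many steps.*

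*Proof.* At each time step, at least one of $\eta_k$ and $r_k$ vanishes. On $\mathcal A_{k+1}$ we therefore have $r_k\ge0=r_{k+1}$, that is, $u_{k+1}-u_k\le0$. Off $\mathcal A_{k+1}$ we have $\eta_k\le0=\eta_{k+1}$, that is, $\mathcal H(u_{k+1}-u_k)\le0$.

By Lemma 3.4, $(a+G)u_k$ is nonincreasing. There are only finitely many active sets, so $u_{k+1}=u_k$ and $\eta_{k+1}=\eta_k$ for some $k$. Then (3.2) and (3.3) give $\eta_k\ge0$, $r_k\le0$ and $\eta_kr_k=0$, which is the optimality system. $\square$

We do not claim that the number of steps is independent of the mesh; see [19] for mesh dependence of this method.

### 3.4 Further aspects

The full problem (P$_\lambda$) can be reduced to a sequence of problems (B) by Uzawa's method. Let $\Pi$ be the projection of $L^2(Q)$ onto $\{w:y_a\le w\le y_b\}$. Given $\mu^j$, let $v^j$ minimize $J_\varepsilon(v)+(\mu^j,Wv)_Q$ subject to $S^*v\le u_b$, and set

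$$\mu^{j+1}=(1-\Pi)(\mu^j+Wv^j).$$

**Proposition 3.6.** *Let $\lambda^2\le\varepsilon\le\nu^2/4$. Assume that the solution $\bar v$ of* (P$_\lambda$) *has a multiplier $\bar\mu\in L^2(Q)$ for the mixed constraints. Then, for every $\mu^0\in L^2(Q)$,*

$$\varepsilon\sum_{j\ge0}\|v^j-\bar v\|_Q^2\le\|\mu^0-\bar\mu\|_Q^2.$$

*Proof.* Let $q(v)=\varepsilon\|v\|_Q^2+\nu\|S^*v\|_I^2+\|SS^*v\|_Q^2$. Since $\lambda^2\le\varepsilon$ and $2\lambda\le\nu$, we have $\|Wv\|_Q^2\le q(v)$. The variational inequalities for $v^j$ and $\bar v$ give

$$(\mu^j-\bar\mu,W(v^j-\bar v))_Q\le-q(v^j-\bar v).$$

The map $1-\Pi$ is nonexpansive, and $\bar\mu=(1-\Pi)(\bar\mu+W\bar v)$. Hence

$$\|\mu^{j+1}-\bar\mu\|_Q^2\le\|\mu^j-\bar\mu\|_Q^2-q(v^j-\bar v),$$

and we sum over $j$. $\square$

The multiplier exists under the assumptions of [16, Theorem 3.3]. For small $\lambda$, the parameter range contains every coupling with $\varepsilon\to0$ and $\lambda^2/\varepsilon\to0$. Each $v^j$ satisfies the control bound exactly, and Theorem 3.5 applies to the discretized inner problems. We do not prove convergence of a Newton method that updates the active sets of both constraints at once.

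## 4 The control bound without regularization

We now take $\varepsilon=0$, so that $\mathcal H=\nu+G$, and pose (B) in $L^2(I)$ with $f,u_b\in L^2(I)$. For $f=S^*y_d$, this is (1.1)–(1.2) with only the bound $u\le u_b$. The multiplier $\bar\eta=f-\mathcal H\bar u$ belongs to $L^2(I)$, and (3.2) with $\gamma=\infty$ is well posed in function space. Set

$$\|u\|_\nu^2=\nu\|u\|_I^2+\|Su\|_Q^2,\qquad u^\circ=\mathcal H^{-1}f,\qquad \kappa=1+\frac\sigma\nu,\qquad \beta=\tfrac12(A^{-1}e,e).$$

**Theorem 4.1.** *Let $\varepsilon=0$, $\gamma=\infty$ and $\nu>0$, and let $\mathcal A_0$ be any measurable set. For $k\ge1$ we have, up to null sets,*

$$\mathcal A_k\subset\mathcal A_{k+1}\subset\{\bar\eta>0\},\qquad 0\le\eta_k\le\eta_{k+1}\le\bar\eta,$$

*and*

$$\|u_{k+1}-\bar u\|_\nu^2\le\min\Big\{2\big(1-\kappa^{-1/2}\big)^k,\ \Big(\frac{\beta T}{\nu k}\Big)^k\Big\}\,\|u^\circ-\bar u\|_\nu^2.\tag{4.1}$$

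*Proof. Step 1: monotonicity.* Let $P=P_\nu$. For $\delta\in L^2(I)$, the function $\phi=\mathcal H\delta$ satisfies $\phi=\nu\delta+P\phi$. Suppose that at almost every point $\delta\le0$ or $\phi\le0$. Then $\phi^+\le P\phi^+$ by Corollary 2.4. Since $\|P\|\le\rho_\nu<1$, it follows that $\phi\le0$.

This applies to $\delta=u_{k+1}-u_k$, as in the proof of Theorem 3.5. It also applies to $\delta=\bar u-u_k$, because $\delta\le0$ on $\mathcal A_k$ and $\mathcal H\delta=-\bar\eta\le0$ elsewhere. Hence $\eta_k\le\eta_{k+1}\le\bar\eta$ for all $k\ge0$.

On $\mathcal A_{k+1}$ we have $u_k-u_{k+1}=r_k$, and at least one of $\eta_k$ and $r_k$ vanishes. There we obtain

$$\eta_{k+1}=\eta_k+\nu r_k+P(\eta_{k+1}-\eta_k)\ge\eta_k+\nu r_k>0.$$

So for $k\ge1$ we have $\eta_k\ge0$ and $\mathcal A_k=\{\eta_k>0\}$. Moreover, $\mathcal A_{k+1}$ is the disjoint union of $\mathcal A_k$ and $D_k:=\{r_k>0\}$.

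*Step 2: basic relations.* Let $k\ge1$ and $E_k=\|u_k-\bar u\|_\nu^2$. The iterate $u_k$ is the $\|\cdot\|_\nu$-projection of $u^\circ$ onto the affine space $\{u:u=u_b\text{ on }\mathcal A_k\}$. By Step 1, this space contains $u_{k+1}$ and $\bar u$. Pythagoras' theorem gives $E_1\le\|u^\circ-\bar u\|_\nu^2$ and

$$E_k-E_{k+1}=\|u_k-u_{k+1}\|_\nu^2\ge\nu\|r_k^+\|_I^2.\tag{4.2}$$

The function $\bar\eta-\eta_k=\mathcal H(u_k-\bar u)$ is nonnegative and vanishes where $\bar u\ne u_b$. Therefore

$$E_k=(r_k,\bar\eta-\eta_k)_I\le(r_k^+,\bar\eta-\eta_k)_I=(r_k^+,\bar\eta)_I.\tag{4.3}$$

*Step 3: the linear rate.* Put $F_k=\int_{I\setminus\mathcal A_k}\bar\eta^2\,dt$. Then

$$F_k\le\|\bar\eta-\eta_k\|_I^2\le(\nu+\sigma)E_k,\qquad F_k-F_{k+1}=\int_{D_k}\bar\eta^2\,dt.$$

By (4.2), (4.3) and the Cauchy–Schwarz inequality,

$$\nu E_k^2\le(E_k-E_{k+1})(F_k-F_{k+1}).$$

Let $V_k=E_k+F_k/(\nu+\sigma)$, so that $E_k\le V_k\le2E_k$. The inequality of arithmetic and geometric means gives

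$$V_k-V_{k+1}\ge2\kappa^{-1/2}E_k\ge\kappa^{-1/2}V_k.$$

This proves the first bound in (4.1).

*Step 4: the superlinear rate.* We have $\int_0^\infty\|\exp(-tA)e\|^2dt=\beta$. Minkowski's inequality gives $\|Sw\|_Q\le\beta^{1/2}\|w\|_{L^1(I)}$, and hence $\|S\chi_D\|^2\le\beta|D|$ for measurable $D\subset I$. Put $x=\beta|D_{k+1}|/\nu$.

By (4.3) we have $E_{k+1}\le\|r_{k+1}^+\|_\nu E_{k+1}^{1/2}$, so

$$E_{k+1}\le\nu(1+x)\|r_{k+1}^+\|_I^2.$$

On $D_{k+1}$ we have $r_k\le0$ and $\eta_k=\eta_{k+1}=0$. On this set, therefore,

$$0<r_{k+1}\le u_{k+1}-u_k=\nu^{-1}S^*S(u_k-u_{k+1}).$$

With (4.2), this gives $\nu\|r_{k+1}^+\|_I^2\le x(E_k-E_{k+1})$. Altogether,

$$E_{k+1}\le\frac{x+x^2}{1+x+x^2}\,E_k\le\frac{\beta|D_{k+1}|}{\nu}\,E_k.$$

The sets $D_k$ are disjoint, so $\prod_{j=2}^{k+1}|D_j|\le(T/k)^k$. This proves the second bound. $\square$

For $f=S^*y_d$, we have $\|u^\circ-\bar u\|_\nu^2\le2J(Su_b,u_b)$, which stays bounded as $\nu\to0$. The number $\kappa$ does not depend on $T$. The choice $\mathcal A_0=\emptyset$ also shows that the bound is active wherever the unconstrained optimal control violates it.

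The exponent $1/2$ in the iteration count cannot be improved.

**Proposition 4.2.** *Let $Ae=\ell e$ and $\|e\|=1$, and take $\varepsilon=0$, $\gamma=\infty$, $y_d=0$ and $\mathcal A_0=\emptyset$. There are $u_b\in C^\infty([0,T])$ and $c>0$ such that, for all sufficiently small $\nu$,*

$$\|u^\circ-\bar u\|_\nu\le c^{-1},\qquad \|u_k-\bar u\|_\nu\ge c\quad\text{for }1\le k\le\frac{c}{\sqrt\nu\,|\log\nu|}.$$

*Proof.* Here $G=L^{-1}$, where $Lw=-w''+\ell^2w$ with $w'(0)=\ell w(0)$ and $w(T)=0$. Thus $P=P_\nu=(1+\nu L)^{-1}$. Since $f=0$, the optimality system and (3.2) give

$$\bar\eta=(P\bar\eta-\nu u_b)^+,\qquad \eta_k+\nu r_k=P\eta_k-\nu u_b.\tag{4.4}$$

Let $t_i=iT/4$. Choose $0\le\omega\in C_c^\infty(I)$ with $\omega=1$ on $[t_1,t_3]$, and put

$$\zeta(t)=\omega(t)\big(\exp(\ell(t_3-t))-1\big).$$

Then $L\zeta=-\ell^2$ on $[t_1,t_3]$. We may therefore define a smooth bound by $u_b=-L\zeta-\ell^2/2$ on $[0,t_3]$ and $u_b=\ell^2/2$ on $[t_1,T]$. The first claim follows from $u^\circ=0$ and $\|\bar u\|_\nu\le\|u_b\|_\nu$.

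We next bound $\bar\eta$ from both sides. For small $\nu$, Corollary 2.4 gives

$$(1-P)\zeta=\nu L\zeta-\nu^2PL^2\zeta\le-\nu u_b\quad\text{on }[0,t_3].$$

Since $\zeta\le0$ on $[t_3,T]$, (4.4) implies $(\zeta-\bar\eta)^+\le P(\zeta-\bar\eta)^+$. Hence $\zeta\le\bar\eta$. From (4.4) and Corollary 2.4 we also get $\bar\eta\le(\nu+\sigma)\|u_b\|_\infty\le C$, with $C\ge\ell^2$ independent of $\nu\le1$.

Now $\mathcal A_1=\{u_b<0\}\subset[0,t_1]$. Suppose that $\mathcal A_k\subset[0,s]$ with $k\ge1$ and $t_1\le s<T$. The function $w=P\eta_k$ satisfies $0\le w\le C$ and $w(T)=0$, and it solves $\nu w''=(1+\nu\ell^2)w$ on $(s,T)$. Thus $w(t)\le C\exp(-(t-s)/\sqrt\nu)$ for $t>s$. By (4.4),

$$\mathcal A_{k+1}\subset\big[0,\ s+\sqrt\nu\,\log\big(2C/(\nu\ell^2)\big)\big].$$

For small $c$, it follows that $\mathcal A_k\subset[0,t_2]$ in the stated range of $k$. Then

$$(\nu+\sigma)\|u_k-\bar u\|_\nu^2\ge\|\bar\eta-\eta_k\|_I^2\ge\int_{t_2}^{t_3}\zeta^2\,dt>0,$$

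and the last integral does not depend on $\nu$. $\square$

## 5 Non-self-adjoint equations and several controls

We close by showing that the two structural features of (1.2), symmetry and a single control, cannot simply be dropped.

**Proposition 5.1.** *Let $-A$ generate a strongly continuous semigroup $U(t)$ on a real Hilbert space $H$, and define $S$, $\mathcal R$ and $\mathcal E$ as before. Suppose that for all $e\in H$, $T>0$ and $u\in\mathcal R$ we have $|u|\in\mathcal R$ and $\mathcal E(|u|)\le\mathcal E(u)$. Then $A$ is self-adjoint.*

*Proof.* Identity (2.8) holds for any bounded $S$. It shows that $u=P_ag$ is the unique minimizer of $a\mathcal E(u)+\|u-g\|_I^2$. If $g\ge0$, then $|u|$ does at least as well, so $u\ge0$. Hence $G=\lim_{a\to\infty}aP_a$ preserves order. Its continuous kernel

$$\int_{\max(t,s)}^T\big(U(r-t)e,U(r-s)e\big)\,dr$$

is therefore nonnegative. Take $s=0$, divide by $T-t$, and let $T\downarrow t$. This gives $(e,U(t)e)\ge0$ for all $e$ and $t$.

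Thus every power $U(t)^n=U(nt)$ has nonnegative real part on the complexification of $H$. By the theorem of DePrima and Richard [6], a bounded operator with this property is self-adjoint. So every $U(t)$ is self-adjoint, and so is $A$. $\square$

**Example 5.2.** With three controls, Theorem 4.1 fails. We embed the cycling example of [5], which uses the positive definite matrix

$$M=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix}.$$

Since $\operatorname{tr}M^{-1}=26$, the matrix $M-\nu$ is positive definite for $\nu=1/26$.

On $\Omega=(0,\pi)^3$, the eigenvalue $\ell=6$ of $A$ has multiplicity three. Let $\varphi>0$ be the first eigenfunction of the operator $L$ from Proposition 4.2, with $L\varphi=\Lambda\varphi$. Choose three shape functions in this eigenspace of $A$ with Gram matrix $\Lambda(M-\nu)$. Then

$$(\nu+G)(x\varphi)=(Mx)\varphi\qquad\forall x\in\mathbb R^3.$$

Take $u_b=0$, $\mathcal A_0=\emptyset$ and $f=(-2,-1,3)^\top\varphi$. This $f$ lies in the range of $G$, so it has the form $S^*y_d$. In every step, each component is active either on all of $I$ or nowhere:

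| $k$ | active components | $(\eta_k+r_k)/\varphi$ |
|---|---|---|
| 0 | none | $(-3,1,-1)$ |
| 1 | 2 | $(1,2,2)/3$ |
| 2 | 1, 2, 3 | $(-2,-1,3)$ |
| 3 | 3 | $(-13,6,-2)/11$ |

Hence $\mathcal A_4=\mathcal A_1$, and the method cycles.
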